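\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\st}{\mbox{subject to}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Generic exactness and linear convergence\\ for semialgebraic augmented convex models}
\author{Claude}
\date{Autonomous unpublished manuscript}
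\maketitle

\begin{abstract}
Adding a quadratic term to a norm or gauge makes the dual of a signal recovery problem smooth. For polyhedral objectives, the augmented model is exact for a finite parameter and the dual gradient algorithm converges linearly. We prove both statements for every semialgebraic gauge and every measurement operator, provided that the original model recovers the signal and the signal is generic among those of at most its complexity, for example its rank. For the nuclear norm and uniformly random singular vectors, we bound the parameter explicitly, with high probability, for every operator under which the original model succeeds with high probability at the next rank. If the operator has orthonormal rows, as every sampling pattern does, we also obtain a polynomial iteration bound. Finally, a semialgebraic norm has an exact augmentation for all data if and only if it is pieced together from finitely many linear functions and multiples of the Euclidean norm.
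\end{abstract}

\section{Introduction}
Many signals are recovered from linear measurements by minimizing a norm or a gauge. Adding $\frac{1}{2\tau}\|x\|_2^2$ to the objective makes the dual problem smooth, and gradient descent on the dual gives the linearized Bregman algorithm \cite{yogd} and the singular value thresholding algorithm (SVT) \cite{ccs}. Zhang, Cheng and Yin \cite{zcy} formulated the method for general gauges and proved that its primal and dual sequences converge. Two further questions decide its usefulness. Does a finite $\tau$ return the signal that the original model returns? Is the convergence linear?

For polyhedral objectives both answers are yes \cite{mm,ft,yin,s12,ly}. For other objectives the known answers are conditional. Exactness amounts to the existence of a certain multiplier \cite{ft}, and it has been verified under assumptions such as restricted isometry or random sampling \cite{ly,zccz}. Linear rates are usually derived from strict complementarity \cite{s16,zs,dly}. Recovery by the original model implies neither condition, and unique minimizers need not be sharp \cite{fnt}. Theorems on generic data \cite{bdl,dil} do not close the gap, since the measurements of structured signals usually form a null set.

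We show that for a generic signal, recovery by the original model is the only hypothesis needed. For every semialgebraic gauge and \emph{every} operator, it implies stability under noise, exactness for finite $\tau$, and linear convergence of both sequences from any starting point (Theorem \ref{thm:main}). Here ``generic'' refers to the signals of at most a given complexity, such as the matrices of rank at most $r$. The closest earlier result is a theorem of Gortler and Thurston \cite{gt} on exposed faces, from rigidity theory. Remark \ref{rem:gt} explains what we take from it.

For the nuclear norm we also prove a bound that is uniform over operators (Theorem \ref{thm:nuc}). Consider $n\times n$ matrices with uniformly random singular vectors. If the original model fails with probability $\epsilon$ at rank $r+j$, where $j\ge1$, then $\tau=32(n/j)\|\hat X\|$ recovers a matrix $\hat X$ of rank $r$ with probability at least $1-63\epsilon$. For operators with orthonormal rows, the algorithm then needs polynomially many iterations in $n$ and the condition number of $\hat X$ per digit of accuracy. Lastly, we determine the semialgebraic norms that are exact for all data (Theorem \ref{thm:all}), which gives a converse to the polyhedral results.

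\section{Augmented convex models and structured signals}
Let $J:\RR^n\to[0,+\infty]$ be a gauge, that is, a closed convex positively homogeneous function with $J(0)=0$. It is \emph{semialgebraic} if its epigraph is a finite union of sets defined by finitely many polynomial equations and inequalities. Given a nonzero linear operator $\cA:\RR^n\to\RR^m$ and $b$ in its range, consider
\begin{equation}\label{Gau}
\min J(x),\quad\st~\cA x=b,
\end{equation}
and, for $\tau>0$,
\begin{equation}\label{Aug}
\min J(x)+\frac{1}{2\tau}\|x\|_2^2,\quad\st~\cA x=b.
\end{equation}
A model \emph{recovers} $\hat x\in\dom J$ if $\hat x$ is its unique solution for $b=\cA\hat x$. We write $K=\ker\cA$, so $K^\perp$ is the range of $\cA^*$. Distances are Euclidean, $\cP_T$ is the orthogonal projector onto a subspace $T$, and $\|X\|$ is the spectral norm of a matrix.

\begin{definition}[Complexity]
For $x\in\dom J$, let $F(x)$ be the set of $f$ such that $J$ is finite and affine on the segment $[x-tf,x+tf]$ for some $t>0$. The complexity of $x$ is $c(x)=\dim F(x)$, and
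$$\Sigma_s=\{x\in\dom J: c(x)\le s\}.$$
\end{definition}

\begin{lemma}\label{lem:face}
The set $F(x)$ is a subspace. There is $\varepsilon>0$ such that every $f\in F(x)$ with $\|f\|_2\le\varepsilon$ satisfies $F(x+f)=F(x)$ and $J(x+f)=J(x)+\langle g,f\rangle$ for all $g\in\partial J(x)$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the face of $\epi J$ whose relative interior contains $z=(x,J(x))$ \cite[Theorem 18.2]{r}. A vector $(f,a)$ is parallel to $\Phi$ exactly when $z\pm t(f,a)\in\epi J$ for some $t>0$. By convexity, this means that $f\in F(x)$ and $a$ is the slope of $J$ along $f$. Thus $(f,a)\mapsto f$ is a linear bijection from the direction space of $\Phi$ onto $F(x)$. For small $f$, the points $z\pm(f,a)$ lie on the graph of $J$ and in the relative interior of $\Phi$. Hence $F(x+f)=F(x)$, and the subgradient inequalities at $x\pm f$ give $a=\langle g,f\rangle$.
\end{proof}

\textit{Example 1} (Sparse and low-rank models) For the $\ell_1$ norm, $c(x)$ counts the nonzero entries. For the group norm with disjoint groups, it counts the nonzero groups. For the nuclear norm, let $X=U\diag(\sigma_1,\dots,\sigma_r)V^T$ be a compact singular value decomposition and let $T^\perp=\{W:U^TW=0,\ WV=0\}$. Then
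$$\partial J(X)=\{UV^T+W: W\in T^\perp,\ \|W\|\le1\}.$$
The matrices $X'$ with $\langle UV^T,X'\rangle=\|X'\|_*$ are those of the form $UHV^T$ with $H\succeq0$. So $F(X)=\{UHV^T:H=H^T\}$, and $\Sigma_{r(r+1)/2}$ consists of the matrices of rank at most $r$. The trace on the positive semidefinite cone behaves in the same way. Lai and Yin \cite{ly} show that $\tau\ge10\|X\|$ suffices for the nuclear norm under a restricted isometry condition.

\textit{Example 2} (Matrix completion) Here $J=\|\cdot\|_*$ and $\cA$ lists the entries in a set $\Omega$, so $\cA\cA^*=I$. Paper \cite{zccz} gives a finite $\tau$ for incoherent matrices and random $\Omega$. In general there may be none. Observe all entries except the last of
$$\hat X=\begin{pmatrix}1&a\\a&a^2\end{pmatrix},\qquad a>0.$$
With $t$ as the last entry, the nuclear norm is $1+t$ for $t\ge a^2$ and $((1-t)^2+4a^2)^{1/2}$ for $t\le a^2$. Hence \eqref{Gau} recovers $\hat X$ exactly when $a\le1$, and \eqref{Aug} does so exactly when $\tau(1-a^2)\ge a^2(1+a^2)$. At $a=1$, the original model succeeds and every augmented model fails.

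\textit{Example 3} (Robust principal component analysis) Let $J(L,S)=\|L\|_*+\lambda\|S\|_1$ with $\lambda>0$, and let $\cA(L,S)=L+S$. If $L$ has rank $r$ and $S$ has support $\Omega$, then $c(L,S)=s:=r(r+1)/2+|\Omega|$. Small perturbations cannot reduce the rank or the support, so the pairs with this rank and support form a relatively open subset of $\Sigma_s$. The bound on $\tau$ in \cite{zccz} assumes an incoherent $L$ and a random support.

Section \ref{sc:dual} reduces exactness and linear convergence to two conditions on the signal, and section \ref{sc:gen} proves that they hold generically. Section \ref{sc:nuc} gives explicit bounds for the nuclear norm. Section \ref{sc:all} treats arbitrary data.

\section{The dual gradient algorithm}\label{sc:dual}
In this section, $\hat x\in\dom J$ is fixed and $b=\cA\hat x$.

\subsection{Dual solutions and regular signals}
Put $x(y)=\tau\,\prox_J(\cA^*y)$. This Lipschitz map is characterized by
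\begin{equation}\label{incl}
\cA^*y-x(y)/\tau\in\partial J(x(y)).
\end{equation}
The dual objective of \eqref{Aug} is convex with gradient $\cA x(y)-b$, and the algorithm of \cite{zcy} is
\begin{equation}\label{alg}
\left\{\begin{array}{l}
x^{k+1}=\tau\,\prox_J(\cA^*y^k),\\
y^{k+1}=y^k+h(b-\cA x^{k+1}).
\end{array}\right.
\end{equation}
By \eqref{incl}, a feasible $x(y)$ solves \eqref{Aug}. Consequently, if
$$\cY=\{y:\cA^*y-\hat x/\tau\in\partial J(\hat x)\}$$
is nonempty, then \eqref{Aug} recovers $\hat x$ and $\cY$ is the dual solution set. We measure how far $g$ is from being a subgradient at $\hat x$ by
$$\Delta(g)=\sup_x\{J(\hat x)+\langle g,x-\hat x\rangle-J(x)\}\in[0,+\infty].$$

\begin{definition}[Regular signal]
The signal $\hat x$ is regular if
\begin{enumerate}
\item[(R1)] the origin is an interior point of $\partial J(\hat x)+K^\perp$;
\item[(R2)] on every bounded set of vectors $g$, there is a constant $C_1>0$ such that
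\begin{equation}\label{qg}
\dist(g,\partial J(\hat x))^2\le C_1\Delta(g).
\end{equation}
\end{enumerate}
\end{definition}

Under (R1), the following number is finite:
$$\tau_*=\inf\{\tau>0:-\hat x/\tau\in\partial J(\hat x)+K^\perp\}.$$
If $J$ is finite everywhere, the optimality conditions show that \eqref{Aug} does not recover $\hat x$ for $\tau<\tau_*$.

\begin{lemma}\label{lem:R1}
Assume (R1). There are $\alpha,C>0$ such that
\begin{equation}\label{sharp}
\alpha\|x-\hat x\|_2\le J(x)-J(\hat x)+C\|\cA x-b\|_2\quad\text{for all }x.
\end{equation}
For $\tau>\tau_*$, the set $\cY$ is nonempty, and on every bounded set of vectors $y$ there is $C_2>0$ such that
\begin{equation}\label{eb}
\dist(y,\cY)\le C_2\dist(\cA^*y-\hat x/\tau,\partial J(\hat x)).
\end{equation}
\end{lemma}
\begin{proof}
For a small $a>0$ and each coordinate vector $e_i$, write $\pm ae_i=g_i^\pm-\cA^*y_i^\pm$ with $g_i^\pm\in\partial J(\hat x)$. The subgradient inequalities for these $2n$ vectors give \eqref{sharp}.

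The rest is Robinson's averaging argument \cite{rob}. Let $Q=\partial J(\hat x)+\hat x/\tau$. For $\tau>\tau_*$, convexity and (R1) put $-\hat x/\tau$ in the interior of $\partial J(\hat x)+K^\perp$. Thus $\cY\ne\emptyset$, and $Q+K^\perp$ contains a simplex with the origin in its interior. Taking convex combinations of its vertices, we find $\beta,R>0$ such that each $e$ with $\|e\|_2\le\beta$ satisfies $e+\cA^*y'\in Q$ for some $\|y'\|_2\le R$.

Now let $\cA^*y=q+d$, where $q\in Q$ and $\|d\|_2=\delta=\dist(\cA^*y,Q)>0$. Choose $y'$ for $e=\beta d/\delta$. Then $(\beta y+\delta y')/(\beta+\delta)$ belongs to $\cY$, and its distance from $y$ is at most $\delta(\|y\|_2+R)/\beta$.
\end{proof}

\subsection{A contraction estimate}
The next lemma refines the basic inequality of \cite{zcy} by keeping the term $\Delta$.

\begin{lemma}\label{lem:rate}
Let $\cY\ne\emptyset$ and $0<h<2/(\tau\|\cA\|^2)$, and put $\nu=h(2/\tau-h\|\cA\|^2)$. Then $y^k$ and $g^k=\cA^*y^k-x^{k+1}/\tau$ are bounded. Suppose that \eqref{qg} holds at every $g^k$ and \eqref{eb} holds at every $y^k$, and set
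$$\kappa=C_2^2\Big(\frac{C_1}{2h}+\frac{1}{\nu\tau^2}\Big).$$
Then there is $\bar y\in\cY$ such that
$$\|x^{k+1}-\hat x\|_2\le\nu^{-1/2}e^{-k/(2\kappa)}\dist(y^0,\cY),\qquad
\|y^k-\bar y\|_2\le2e^{-k/(2\kappa)}\dist(y^0,\cY).$$
\end{lemma}
\begin{proof}
Let $\hat y\in\cY$ and $\hat g=\cA^*\hat y-\hat x/\tau$. Since $g^k\in\partial J(x^{k+1})$ and $\hat g\in\partial J(\hat x)$,
$$\Delta(g^k)=J(\hat x)+\langle g^k,x^{k+1}-\hat x\rangle-J(x^{k+1})\le\langle g^k-\hat g,x^{k+1}-\hat x\rangle.$$
Hence $\langle y^k-\hat y,\cA x^{k+1}-b\rangle\ge\Delta(g^k)+\|x^{k+1}-\hat x\|_2^2/\tau$. Expanding the square gives
\begin{equation}\label{fejer}
\|y^{k+1}-\hat y\|_2^2\le\|y^k-\hat y\|_2^2-\omega_k,\qquad \omega_k=2h\Delta(g^k)+\nu\|x^{k+1}-\hat x\|_2^2.
\end{equation}
Thus $y^k$ is bounded, and so is $g^k$ because $x(\cdot)$ is Lipschitz. Let $d_k=\dist(y^k,\cY)$. By \eqref{eb}, \eqref{qg} and the Cauchy--Schwarz inequality,
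$$d_k^2\le C_2^2\Big(\sqrt{C_1\Delta(g^k)}+\|x^{k+1}-\hat x\|_2/\tau\Big)^2\le\kappa\,\omega_k.$$
Take $\hat y$ nearest to $y^k$ in \eqref{fejer}. We obtain $d_{k+1}^2\le(1-1/\kappa)d_k^2$ and $\nu\|x^{k+1}-\hat x\|_2^2\le d_k^2$, and also $\|y^l-y^k\|_2\le2d_k$ for all $l\ge k$. Since $\cY$ is closed, the result follows.
\end{proof}

\section{Generic exactness and convergence}\label{sc:gen}
We first find a single regular signal in a smooth family of recovered signals. Semialgebraicity will then spread this property over the family.

\subsection{Existence of a regular signal}
Condition (R2) rests on the following inequality in one variable.

\begin{lemma}\label{lem:1d}
Let $\psi\in C^4[-2a,2a]$ satisfy $\psi(0)=0$ and $\psi\ge-\delta^2$, where $0<\delta\le a^2$. Then
$$\psi(t)-t\psi'(0)\ge-\Big(1+\frac{\|\psi^{(4)}\|_\infty}{24}\Big)\delta t^2\qquad\text{for }0<t\le a.$$
\end{lemma}
\begin{proof}
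Choose $u\in(0,a]$ with $u(t+u)=\delta$. The divided differences of $\psi$ satisfy
$$\psi[0,0,t]=\psi[-u,0,t+u]-\delta\,\psi[-u,0,0,t,t+u].$$
Indeed, by Hermite interpolation it suffices to check the monomials of degree $0,\dots,4$, for which both sides equal $0,0,1,t,t^2$, respectively. The left-hand side is $(\psi(t)-t\psi'(0))/t^2$. The last divided difference is at most $\|\psi^{(4)}\|_\infty/24$. Finally,
$$\psi[-u,0,t+u]=\frac{1}{t+2u}\Big(\frac{\psi(-u)}{u}+\frac{\psi(t+u)}{t+u}\Big)\ge-\frac{\delta^2}{u(t+u)}=-\delta.$$
These three facts give the inequality.
\end{proof}

\begin{lemma}\label{lem:key}
Let $M$ be a nonempty embedded $C^4$ submanifold of $\RR^n$ that is a relatively open subset of $\Sigma_s$. Suppose that $J|_M$ is $C^4$, that $c$ is constant on $M$, and that \eqref{Gau} recovers every point of $M$. Then $M$ contains a regular signal.
\end{lemma}
\begin{proof}
Distinct recovered signals have distinct measurements, so $\cA$ is injective on $M$. Let $\bar x\in M$ be a point where the differential of $\cA|_M$ has maximal rank. The constant rank theorem gives $K\cap T_{\bar x}M=\{0\}$. By Lemma \ref{lem:face}, a neighborhood of $\bar x$ in $\bar x+F(\bar x)$ lies in $\Sigma_s$, and hence a smaller one lies in $M$. Therefore $F(\bar x)\subset T_{\bar x}M$, and we can choose a subspace $L$ with
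$$K\subset L,\qquad L\oplus F(\bar x)=\RR^n.$$

Let $P=\bar x+L$. Take an open ball $\cB$ with center $\bar x$ and radius $\rho$ so small that $\Sigma_s\cap\cB=M\cap\cB$, and that $K\cap T_xM=\{0\}$ and $L+T_xM=\RR^n$ for all $x\in M\cap\cB$. Then $N=M\cap P\cap\cB$ is a $C^4$ manifold, possibly of dimension zero, on which $\cA$ is an immersion. Put
$$\cX=N\cup\{x\in P:\|x-\bar x\|_2=\rho\}.$$

\textbf{Claim 1:} \emph{For every $g$, the minimum of $J-\langle g,\cdot\rangle$ over $P\cap\overline{\cB}$ is attained at some $x\in\cX$, which satisfies $F(x)\cap L=\{0\}$ if $x\in\cB$.}

The minimizers form a nonempty compact convex set. Let $x$ be one of its extreme points, and suppose $x\in\cB$. A nonzero vector in $F(x)\cap L$ would give a segment of minimizers centered at $x$. So $F(x)\cap L=\{0\}$, and $c(x)\le n-\dim L=c(\bar x)\le s$. Thus $x\in\Sigma_s\cap P\cap\cB=N$.

\smallskip
\textbf{Claim 2:} \emph{There are $\hat x\in N$, $\eta\in K^\perp$ and $\gamma>0$ such that $F(\hat x)\oplus L=\RR^n$ and}
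\begin{equation}\label{growth}
J(x)-J(\hat x)-\langle\eta,x-\hat x\rangle\ge\gamma\|x-\hat x\|_2^2\quad\text{for all }x\in\cX.
\end{equation}

Let $E=(\epi J)\cap(P\times\RR)$ and $\bar z=(\bar x,J(\bar x))$. Since $F(\bar x)\cap L=\{0\}$, the point $\bar z$ is extreme in $E$. It is therefore outside the convex hull of the compact set $Z=\{z\in E:\|z-\bar z\|_2=\rho\}$. As $\bar x$ is recovered, no other point of $E$ has the same image as $\bar z$ under $(x,t)\mapsto(\cA x,t)$. Separating the image of $\bar z$ from that of $\conv Z$, we obtain $(y,a)$ with
$$a(t-J(\bar x))-\langle y,\cA(x-\bar x)\rangle>0\quad\text{for all }(x,t)\in Z.$$
Since $\bar z+(0,\rho)\in Z$, we have $a>0$ and may take $a=1$. The inequality then holds for all $y$ in a nonempty open set. By convexity it extends to all points of $E$ at distance at least $\rho$ from $\bar z$. So for these $y$, the function $f_y=J-\langle\cA^*y,\cdot\rangle$ exceeds $f_y(\bar x)$ on $P\setminus\cB$.

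We impose two more conditions, each valid for almost every $y$. First, the finite concave function $y\mapsto\min_{P\cap\overline{\cB}}f_y$ is differentiable at $y$. Then all minimizers have the same image under $\cA$, and hence the same value of $J$. By Claim 1, one of them, $\hat x$, lies in $N$. It is recovered by \eqref{Gau}, so it is the only minimizer. Claim 1 and $c(\hat x)=c(\bar x)$ give $F(\hat x)\oplus L=\RR^n$.

Second, all critical points of $f_y|_N$ are nondegenerate. To see that this holds almost everywhere, take a chart $p$ of $N$. The map
$$(u,y)\mapsto\nabla(J\circ p)(u)-(\cA\,Dp(u))^Ty$$
is a submersion because $\cA\,Dp(u)$ is injective. Apply Sard's theorem to the projection of its zero set onto the $y$ variable, using countably many charts.

Put $\eta=\cA^*y$. Near $\hat x$ the set $\cX$ coincides with $N$, and \eqref{growth} follows from nondegeneracy. On the rest of $P\cap\overline{\cB}$, the function $f_y-f_y(\hat x)$ has a positive lower bound by lower semicontinuity and compactness. This proves the claim.

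\smallskip
Write $\psi_g(x)=J(x)-J(\hat x)-\langle g,x-\hat x\rangle$. If $\psi_g\ge0$ on $\cX$, then by Claim 1 and convexity $\hat x$ minimizes $\psi_g$ over $P$. The origin is interior to $\dom J-P$ because $F(\bar x)+L=\RR^n$. Hence $P$ meets the relative interior of $\dom J$, and the sum rule \cite[Theorem 23.8]{r} gives
\begin{equation}\label{test}
\psi_g\ge0\text{ on }\cX\quad\Longrightarrow\quad g\in\partial J(\hat x)+L^\perp.
\end{equation}
Let $T=T_{\hat x}N$. Parametrize $N$ near $\hat x$ as $p(u)=\hat x+u+q(u)$ for $u\in T$ with $\|u\|_2\le2a$, where $a>0$ is small, $q$ is $C^4$, $q(u)\in T^\perp$ and $q(u)=O(\|u\|_2^2)$. Call a point of $\cX$ \emph{far} if it is not of the form $p(u)$ with $\|u\|_2\le a$. Far points are bounded away from $\hat x$.

\smallskip
\textbf{Claim 3:} \emph{The signal $\hat x$ satisfies (R1).}

There is $C$ such that $|\langle w,x-\hat x\rangle|\le C\|w\|_2\|x-\hat x\|_2^2$ for all $w\in T^\perp$ and $x\in\cX$. By \eqref{growth} and \eqref{test}, $\eta+w\in\partial J(\hat x)+L^\perp$ for all small $w\in T^\perp$. Since $\eta\in K^\perp$ and $L^\perp\subset K^\perp$, these vectors $w$ belong to $\partial J(\hat x)+K^\perp$. Finally, $T\cap K=\{0\}$ gives $T^\perp+K^\perp=\RR^n$, and (R1) follows.

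\smallskip
\textbf{Claim 4:} \emph{The signal $\hat x$ satisfies (R2).}

Let $g$ range over a bounded set, and let $C$ denote constants independent of $g$. Put $\delta=\sqrt{\Delta(g)}$, so that $\psi_g\ge-\delta^2$ everywhere. We need $\dist(g,\partial J(\hat x))\le C\delta$. This is clear if $\delta=0$. The distance is bounded, so we may assume $0<\delta\le\min\{1,a^2\}$.

Let $w=\nabla(\psi_g\circ p)(0)\in T$. For a unit vector $e\in T$, Taylor's formula gives
$$-\delta^2\le\psi_g(p(\delta e))\le\delta\langle w,e\rangle+C\delta^2,$$
so $\|w\|_2\le C\delta$. Lemma \ref{lem:1d}, applied on each line through the origin of $T$, gives
$$\psi_{g+w}(p(u))=\psi_g(p(u))-\langle w,u\rangle\ge-C\delta\|u\|_2^2\quad\text{for }\|u\|_2\le a.$$
At far points, $\psi_{g+w}\ge-\delta^2-2\rho\|w\|_2$. Together these bounds yield a constant $C'$ with
$$\psi_{g+w}(x)\ge-C'\delta\|x-\hat x\|_2^2\quad\text{for all }x\in\cX.$$

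Set $\theta=C'\delta/(\gamma+C'\delta)$ and $g'=(1-\theta)(g+w)+\theta\eta$. Then $\|g'-g\|_2\le C\delta$, and $\psi_{g'}\ge0$ on $\cX$ by \eqref{growth}. By \eqref{test}, $g'=g_0+v$ with $g_0\in\partial J(\hat x)$ and $v\in L^\perp$. For $f\in F(\hat x)$ with $\|f\|_2\le\varepsilon$, Lemma \ref{lem:face} gives
$$\langle g-g_0,f\rangle=-\psi_g(\hat x+f)\le\delta^2.$$
Hence $\|\cP_{F(\hat x)}v\|_2\le C\delta$. This projector is injective on $L^\perp$ because $F(\hat x)+L=\RR^n$. So $\|v\|_2\le C\delta$, and $\|g-g_0\|_2\le C\delta$.
\end{proof}

\subsection{The main theorem}
We use three standard facts \cite{bcr,dm}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Given a semialgebraic set, a real-valued semialgebraic function on it and finitely many semialgebraic subsets, the set has a finite partition into connected semialgebraic $C^4$ submanifolds, called cells, such that the function is $C^4$ on each cell and each given subset is a union of cells. Finally, $\dim(\overline M\setminus M)<\dim M$ for every nonempty semialgebraic $M$.

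\begin{theorem}\label{thm:main}
Let $J$ be a semialgebraic gauge, $\cA$ a nonzero linear operator, and $s\ge0$. There is a semialgebraic set $G$, relatively open and dense in $\Sigma_s$, such that every $\hat x\in G$ recovered by \eqref{Gau} is regular. For such a signal and $b=\cA\hat x$:
\begin{enumerate}
\item Inequality \eqref{sharp} holds. In particular, $J(x)\le J(\hat x)$ and $\|\cA x-b\|_2\le\delta$ imply $\|x-\hat x\|_2\le C\delta/\alpha$.
\item The threshold $\tau_*$ is finite. For every $\tau>\tau_*$, model \eqref{Aug} recovers $\hat x$ and has a dual solution.
\item For every $\tau>\tau_*$, $h\in(0,\frac{2}{\tau\|\cA\|^2})$ and $y^0$, there are $C>0$, $q<1$ and a dual solution $\bar y$ such that iteration \eqref{alg} satisfies $\|x^{k+1}-\hat x\|_2+\|y^k-\bar y\|_2\le Cq^k$ for all $k\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The level sets of $c$, the set of recovered signals and the set of regular signals are defined by first-order formulas, so they are semialgebraic. Partition $\Sigma_s$ into cells compatible with these sets, with $J$ of class $C^4$ on each cell. Let $G$ be the union of the interiors of the cells relative to $\Sigma_s$.

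To see that $G$ is dense, let $O$ be a nonempty relatively open subset of $\Sigma_s$. Choose a cell $M$ of largest dimension among those meeting $O$. The closures of the other cells meeting $O$ intersect $M$ in sets of smaller dimension. A point of $M\cap O$ outside these closures belongs to $G$.

Let $\hat x\in G$ be recovered by \eqref{Gau}. Then so is every point of its cell. Lemma \ref{lem:key} applies to the interior of this cell relative to $\Sigma_s$, so the cell contains a regular signal. By compatibility, all of its points are regular, including $\hat x$. The three statements now follow from Lemmas \ref{lem:R1} and \ref{lem:rate}.
\end{proof}

A nowhere dense semialgebraic subset of a semialgebraic manifold has lower dimension, and so has measure zero in it. Examples 1--3 therefore give the following.

\begin{corollary}
Fix any nonzero operator, for instance any nonempty sampling pattern, and any rank $r$. For almost every matrix of rank $r$, recovery by nuclear norm minimization implies the three conclusions of Theorem \ref{thm:main}. The same holds in Example 3 for every $\lambda>0$ and almost every pair $(L,S)$ with a prescribed rank and support.
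\end{corollary}

\begin{remark}\label{rem:gt}
Gortler and Thurston \cite{gt} consider a closed, line-free, semialgebraic convex set and a point that is generic among those in faces of dimension at most $s$. If the point is alone in its fiber under a linear map, they show that its image lies in an exposed face of dimension at most $s$. They deduce strict complementarity for a class of semidefinite programs. We take from them the notion of genericity and the passage from one good point to generic points. Our separation step is the argument behind the Straszewicz--Asplund theorem \cite{a}, which they use. For the nuclear norm, their theorem would supply the strict complementarity contained in (R1). For a general gauge, exposedness alone gives neither (R1) nor (R2), and the second-order argument of Claims 2--4 is needed. Generic linear tilts are used in the spirit of \cite{bdl}.
\end{remark}

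\begin{remark}
Example 2 shows that the exceptional set cannot be dropped. Genericity must also be taken in $\Sigma_s$ rather than in a thinner family. For $J(x)=\|x\|_2+|x_2|$ on $\RR^2$ and $\cA x=x_1+x_2$, every $(t,0)$ with $t>0$ is recovered by \eqref{Gau}. It is never recovered by \eqref{Aug}, whose objective has derivative $-t/\tau$ in the direction $(-1,1)$. Here $\Sigma_1=\RR^2$, so the axis is nowhere dense in $\Sigma_1$.
\end{remark}

\section{Explicit bounds for the nuclear norm}\label{sc:nuc}
The constants in Theorem \ref{thm:main} depend on the operator and the signal. For the nuclear norm, giving up one unit of rank makes them explicit. Let $J=\|\cdot\|_*$ on $\RR^{n_1\times n_2}$, and in this section let $n=\max\{n_1,n_2\}$. A \emph{random signal} of rank $r$ is $\hat X=U\diag(\sigma_1,\dots,\sigma_r)V^T$, where $\sigma_1\ge\dots\ge\sigma_r>0$ are fixed and $U,V$ are independent uniformly distributed orthonormal frames. This is the random orthogonal model of \cite{cr}.

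The matrix $\hat X$ solves \eqref{Gau} for its own measurements exactly when $\partial J(\hat X)=\partial J(UV^T)$ meets $K^\perp$. In that case we call $UV^T$ \emph{certified}, and a point of the intersection a \emph{certificate}. This event does not depend on the singular values.

\begin{theorem}\label{thm:nuc}
Let $\cA$ be any nonzero operator, and let $r,j\ge1$ with $r+j\le\min\{n_1,n_2\}$. Suppose that a random signal of rank $r+j$ solves \eqref{Gau} with probability at least $1-\epsilon$. Then, with probability at least $1-63\epsilon$, a random signal $\hat X$ of rank $r$ is recovered by \eqref{Gau}, and by \eqref{Aug} for every
$$\tau\ge\frac{32n}{j}\|\hat X\|.$$
If also $\cA\cA^*=I$, then on the same event and for these $\tau$, iteration \eqref{alg} with $h=1/\tau$ and $y^0=0$ satisfies
$$\|X^{k+1}-\hat X\|_F\le2\tau\sqrt n\,e^{-k/(2\kappa)},\qquad
\kappa=\frac{120^2(r+1)n^4}{j^2}\Big(1+\frac{2\tau}{\sigma_r}\Big).$$
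\end{theorem}
\begin{proof}
Let $E=UV^T$, and let $T^\perp$ be as in Example 1. A certificate remains a certificate when some pairs of singular vectors are deleted. So a uniformly distributed partial isometry $\tilde E$ of any rank at most $r+j$ is uncertified with probability at most $\epsilon$. We will build such matrices $\tilde E$ from $(U,V)$ and additional randomness. If, on an event determined by $(U,V)$, the matrix $\tilde E$ is uncertified with conditional probability at least $\pi$, then that event has probability at most $\epsilon/\pi$.

Expectations below are conditional on $(U,V)$. We use the Paley--Zygmund inequality
$$\Pr(Z>\EE Z/4)\ge\frac{9(\EE Z)^2}{16\,\EE Z^2}\qquad\text{for }Z\ge0.$$
If $u$ is uniform on the unit sphere of a subspace, then $\EE\langle a,u\rangle^4\le3(\EE\langle a,u\rangle^2)^2$. By Minkowski's inequality, $\EE Z^2\le3(\EE Z)^2$ whenever $Z$ is a nonnegative combination of such squares and the constant $1$.

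\smallskip
\textbf{Claim 1:} \emph{Except with probability $11\epsilon$, there is $W\in T^\perp$ with $E+W\in K^\perp$ and $\|W\|\le1-j/(8n)$.}

Let $\tilde E=E+U'V'^T$, where $U',V'$ are independent uniform $j$-frames orthogonal to $U,V$, respectively. Suppose that there is no such $W$. If the affine space $\mathcal W=\{W\in T^\perp:E+W\in K^\perp\}$ is empty, then $\tilde E$ is never certified. Otherwise, separation gives $B\in T^\perp$ with $\|B\|_*=1$ and $\langle B,W\rangle>1-j/(8n)$ on $\mathcal W$.

Write the singular value decomposition $B=\sum_is_ia_ib_i^T$ and put $Z=\sum_is_i\|U'^Ta_i\|_2^2$. A certificate for $\tilde E$ gives $U'V'^T+W'\in\mathcal W$ with $U'^TW'=0$ and $\|W'\|\le1$. It therefore forces
$$1-\frac{j}{8n}<\langle B,U'V'^T\rangle+\sum_is_i\sqrt{1-\|U'^Ta_i\|_2^2}\le\langle B,U'V'^T\rangle+1-\frac Z2.$$
We have $\EE Z=j/(n_1-r)\ge j/n$, so $Z>j/(4n)$ with probability at least $3/16$. Given $U'$, symmetry gives $\langle B,U'V'^T\rangle\le0$ with probability at least $1/2$. Thus $\tilde E$ is uncertified with probability at least $3/32>1/11$.

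\smallskip
\textbf{Claim 2:} \emph{Except with probability $4\epsilon$, there is $W\in T^\perp$ with $\hat X+W\in K^\perp$ and $\|W\|\le2\sigma_1$.}

There are fixed orthogonal matrices $Q_1,\dots,Q_4$ with $\diag(\sigma_i/\sigma_1)=\frac12\sum_lQ_l$. To construct them, pair the diagonal entries. If $R_\phi$ is the plane rotation by $\phi$, then
$$2\diag(a,b)=R_\phi+R_{-\phi}+(R_\chi+R_{-\chi})\diag(1,-1),\qquad\cos\phi=\frac{a+b}2,\quad\cos\chi=\frac{a-b}2.$$
For odd $r$, leave the first entry unpaired and use $2=1+1+1-1$. Each $UQ_lV^T$ is uniformly distributed and has the same space $T^\perp$ as $E$. If all four are certified, add their certificates and multiply by $\sigma_1/2$.

\smallskip
\textbf{Claim 3:} \emph{Except with probability $48\epsilon$, every $H\in K$ satisfies $\|\cP_TH\|_F\le\Lambda\|\cP_{T^\perp}H\|_*$, where $\Lambda=2\sqrt{(r+1)n}$.}

Suppose that $H\in K$ violates the inequality. Let $\tilde E=[U,u]Q[V,v]^T$, where $u\perp U$ and $v\perp V$ are uniform unit vectors and $Q$ is a uniform orthogonal matrix of order $r+1$, all independent. Put $\xi=\langle\tilde E,\cP_TH\rangle$. A certificate $Y$ for $\tilde E$ satisfies $\cP_TY=\cP_T\tilde E$, $\|Y\|=1$ and $\langle Y,H\rangle=0$. It therefore forces $|\xi|\le\|\cP_{T^\perp}H\|_*$.

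Now $\xi=\langle Q,B\rangle$ for $B=[U,u]^T(\cP_TH)[V,v]$. The variable
$$Z=\|B\|_F^2=\|U^THV\|_F^2+\|U^THv\|_2^2+\|u^THV\|_2^2$$
satisfies $\EE Z\ge\|\cP_TH\|_F^2/n$ and $\EE Z^2\le3(\EE Z)^2$. Given $B$, with singular values $s_i$, the variable $\xi$ is distributed as $\sum_is_iQ_{ii}$. Invariance of $Q$ under sign changes of its rows gives
$$\EE[\xi^2\mid B]=\frac{Z}{r+1},\qquad
\EE[\xi^4\mid B]\le3\,\EE\Big[\Big(\sum_is_i^2Q_{ii}^2\Big)^2\,\Big|\,B\Big]\le\frac{9Z^2}{(r+1)^2}.$$
Hence $\EE\xi^4\le27(\EE\xi^2)^2$. With probability at least $1/48$ we have $\xi^2>\EE\xi^2/4\ge\|\cP_TH\|_F^2/\Lambda^2$, and then $\tilde E$ is uncertified. This proves the claim.

\smallskip
Assume from now on that the three conclusions hold. For $0\ne H\in K$, Claims 1 and 3 give
$$\|\hat X+H\|_*-\|\hat X\|_*\ge\langle E,H\rangle+\|\cP_{T^\perp}H\|_*\ge\frac{j}{8n}\|\cP_{T^\perp}H\|_*>0,$$
so \eqref{Gau} recovers $\hat X$. Put $\beta=j/(16n)$. For $\tau\ge32n\sigma_1/j$, Claims 1 and 2 give $\hat Y\in K^\perp$ with
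$$\cP_T\hat Y=E+\hat X/\tau,\qquad\|\cP_{T^\perp}\hat Y\|\le1-\beta.$$
Thus $\cY\ne\emptyset$, and \eqref{Aug} recovers $\hat X$.

It remains to compute the constants of Lemma \ref{lem:rate}. If $\|G\|>1$, then $\Delta(G)=+\infty$. If $\|G\|\le1$, then $\Delta(G)=\sum_i\sigma_i(1-u_i^TGv_i)$, where $u_i,v_i$ are the columns of $U,V$. Both $\|Gv_i-u_i\|_2^2$ and $\|G^Tu_i-v_i\|_2^2$ are at most $2(1-u_i^TGv_i)$. Since $E+\cP_{T^\perp}G\in\partial J(\hat X)$,
$$\dist(G,\partial J(\hat X))^2\le\|\cP_T(G-E)\|_F^2\le\|GV-U\|_F^2+\|G^TU-V\|_F^2\le\frac{4}{\sigma_r}\Delta(G).$$
So \eqref{qg} holds with $C_1=4/\sigma_r$.

Next let $Y\in K^\perp$ and $\delta=\dist(Y-\hat X/\tau,\partial J(\hat X))$. Then $D=\cP_T(\hat Y-Y)$ has $\|D\|_F\le\delta$, and $\|\cP_{T^\perp}Y\|\le1+\delta$. By Claim 3, the functional $\cP_{T^\perp}H\mapsto-\langle D,H\rangle$ is well defined on $\cP_{T^\perp}K$ and bounded by $\Lambda\delta$ times the nuclear norm. The Hahn--Banach theorem gives $W\in T^\perp$ with $D+W\in K^\perp$ and $\|W\|\le\Lambda\delta$. Set
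$$e=(1+\Lambda)\delta,\qquad Y_1=Y+D+W,\qquad Y_2=\frac{\beta Y_1+e\hat Y}{\beta+e}.$$
Then $\|\cP_{T^\perp}Y_1\|\le1+e$, so $Y_2\in K^\perp$ satisfies $Y_2-\hat X/\tau\in\partial J(\hat X)$. Using $\Lambda\ge4$, we get
$$\|Y_2-Y\|_F\le\sqrt n\,e+\sqrt n\,\frac{e(2+e)}{\beta+e}\le\frac{3\sqrt n\,e}{\beta}\le\frac{120n^2\sqrt{r+1}}{j}\,\delta.$$
If $\cA\cA^*=I$, then $\cA^*$ is an isometry onto $K^\perp$. Hence \eqref{eb} holds with $C_2=120n^2\sqrt{r+1}/j$, and $\dist(0,\cY)\le\|\hat Y\|_F\le2\sqrt n$. Lemma \ref{lem:rate} with $\nu=\tau^{-2}$ completes the proof.
\end{proof}

\begin{remark}
For matrix completion, the iteration in Theorem \ref{thm:nuc} is SVT with unit step, and the sampling pattern is arbitrary. When $j$ is a fixed fraction of $n$, the required ratio $\tau/\|\hat X\|$ does not depend on the dimension. We do not claim that the constants or powers of $n$ are optimal, and better values of $\tau$ are available under restricted isometry \cite{ly}.
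\end{remark}

\section{Exactness for arbitrary data}\label{sc:all}
We finally ask when no assumption on the signal is needed. Let $J$ be a norm on $\RR^n$, $n\ge2$. Call a finite convex function $\varphi$ \emph{always exact} if, for every consistent system $\cA x=b$, there is $\tau>0$ such that some minimizer of $J+\varphi/\tau$ subject to $\cA x=b$ solves \eqref{Gau}. A \emph{facet} of the unit ball is a face of dimension $n-1$.

\begin{lemma}\label{lem:facet}
Let $\varphi$ be always exact, and let $J$ and $\varphi$ be differentiable at $x\ne0$. Then either $\nabla\varphi(x)$ is a multiple of $\nabla J(x)$, or $\nabla J(x)$ exposes a facet of the unit ball.
\end{lemma}
\begin{proof}
Suppose that the first alternative fails. The directions $d\perp\nabla J(x)$ with $\langle\nabla\varphi(x),d\rangle<0$ then form a nonempty open subset of $\nabla J(x)^\perp$. For such a $d$, take $\cA$ with kernel $\RR d$ and $b=\cA x$. The point $x$ solves \eqref{Gau}. The function $t\mapsto(J+\varphi/\tau)(x+td)$ has negative derivative at $0$, so all of its minimizers are positive. Exactness gives $t>0$ with $J(x+td)=J(x)$. Hence the face exposed by $\nabla J(x)$ contains a segment parallel to each such $d$, and it has dimension $n-1$.
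\end{proof}

\begin{theorem}\label{thm:all}
Let $J$ be a norm on $\RR^n$, $n\ge2$.
\begin{enumerate}
\item Suppose that $J$ is semialgebraic. Then $\frac12\|\cdot\|_2^2$ is always exact if and only if there are finitely many vectors $a_i$ and positive numbers $\lambda_l$ such that
\begin{equation}\label{pieces}
J(x)\in\{\langle a_1,x\rangle,\dots,\langle a_p,x\rangle,\ \lambda_1\|x\|_2,\dots,\lambda_q\|x\|_2\}\quad\text{for every }x.
\end{equation}
\item Suppose that the unit ball of $J$ has no facet. Then every always exact $\varphi$ is a function of $J(x)$ alone. In particular, no strictly convex $\varphi$ is always exact for the nuclear norm on $\RR^{n_1\times n_2}$ with $n_1,n_2\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, assume exactness. There are at most countably many facets, since their relative interiors are disjoint open subsets of the unit sphere of $J$. Their normals of dual norm one form a semialgebraic set, which is therefore finite, say $\{a_1,\dots,a_p\}$. Partition $\RR^n$ into cells on which $J$ is smooth, compatibly with the set where $J(x)=\langle a_i,x\rangle$ for some $i$. On an open cell outside this set, Lemma \ref{lem:facet} and $\langle\nabla J(x),x\rangle=J(x)$ give $\nabla J(x)=J(x)x/\|x\|_2^2$. So $J(x)/\|x\|_2$ is constant on that cell. The open cells have dense union, and \eqref{pieces} follows by continuity.

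Conversely, assume \eqref{pieces}, and let $x$ be the solution of \eqref{Gau} of least Euclidean norm. The case $x=0$ is trivial, so let $x\ne0$. For $d\in K$, one function $f$ in the list \eqref{pieces} agrees with $J$ at points $x+t_id$ with $t_i\downarrow0$. Then $f(x)=J(x)$ and $J'(x;d)=\langle\nabla f(x),d\rangle\ge0$. Suppose that $J'(x;d)=0$ and $\langle x,d\rangle<0$. Then $f$ cannot be one of the functions $\lambda_l\|\cdot\|_2$, so it is linear. For large $i$, the point $x+t_id$ is then a solution of smaller Euclidean norm, a contradiction. Thus
\begin{equation}\label{alt}
J'(x;d)>0\quad\text{or}\quad\langle x,d\rangle\ge0\qquad\text{for every }d\in K.
\end{equation}
On $K$, the function $J'(x;\cdot)$ is a continuous selection of finitely many linear forms. The hyperplanes where two distinct forms agree cut $K$ into finitely many polyhedral cones, on each of which $J'(x;\cdot)$ is linear. By \eqref{alt}, for large $\tau$ we have $J'(x;d)+\langle x,d\rangle/\tau\ge0$ on the finitely many generators of these cones, and hence on $K$. So $x$ solves \eqref{Aug}.

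For part 2, the map $(t,u)\mapsto tu/J(u)$ is a locally bi-Lipschitz bijection from $(0,\infty)\times\mathbb S^{n-1}$ onto $\RR^n\setminus\{0\}$. By Lemma \ref{lem:facet}, the locally Lipschitz function $\varphi(tu/J(u))$ has zero derivative in $u$ almost everywhere. Since the sphere is connected, this function depends only on $t$. For the nuclear norm with $2\le n_1\le n_2$, Example 1 shows that proper faces have dimension at most $n_1(n_1+1)/2-1<n_1n_2-1$, so there is no facet. The unit sphere contains a segment, and $\varphi$ is constant on it.
\end{proof}

Generic \emph{data} can behave in the opposite way to the generic \emph{signals} of Theorem \ref{thm:main}.

\begin{proposition}
Let $J=\|\cdot\|_*$ on $\RR^{n_1\times n_2}$, and put $d_r=r(n_1+n_2-r)$. Suppose that $d_1<m<n_1n_2$ and $m\ne d_r$ for every $r$. Then, for almost every $(\cA,b)$, there is no $\tau>0$ for which the solution of \eqref{Aug} solves \eqref{Gau}.
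\end{proposition}
\begin{proof}
Let $X$ of rank $r$ solve both models. The optimality conditions put both $UV^T$ and $X$ in the range of $\cP_T\cA^*$. The pairs $(\cA,X)$ with this property form a semialgebraic set. Since $(\cA,b)=(\cA,\cA X)$, it suffices to show that its dimension is less than $\ell+m$, where $\ell=mn_1n_2$. The matrices of rank $r$ form a manifold of dimension $d_r=\dim T$, so this is clear if $d_r<m$.

Let $d_r>m$, so that $r\ge2$, and fix $X$. If the range of $\cP_T\cA^*$ contains a given subspace of dimension $i$, then the induced map into the quotient has rank at most $m-i$. This condition on $\cA$ has codimension $i(d_r-m)$. If $X$ is not a multiple of $UV^T$, take $i=2$. These pairs form a set of dimension at most $\ell+d_r-2(d_r-m)<\ell+m$. The remaining matrices have equal nonzero singular values and form a set of dimension less than $d_r$. For them, $i=1$ gives dimension less than $\ell+d_r-(d_r-m)=\ell+m$.
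\end{proof}

\end{document}
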